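\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\ta}{\tilde{a}}

\title{Circling Equilibria of Beacon-referenced Pursuit\\ from a Single Balance Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beacon-referenced constant bearing pursuit is a steering law for station-keeping in three dimensions that uses bearing measurements alone. Galloway and Dey found existence conditions and explicit formulas for circling equilibria of one unit-speed agent with two beacons, and of two such agents, sharing their control parameters, with one or two beacons. This paper gives a short common proof of these results that does not use the shape dynamics. When each velocity is perpendicular to the line between the agents, the equilibrium conditions reduce to one vector equation in a plane. For agents on the same side of the beacon axis it describes a right triangle. For agents on opposite sides it is the one-agent equation, which Heron's formula separates. The argument lists all equilibria with this perpendicularity property, and it corrects one sign and one existence condition in the arXiv version of the original statement.
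\end{abstract}

\section{Introduction}
\label{sec:intro}

Pursuit offers a way to build collective motion out of simple pairwise rules. In constant bearing (CB) pursuit, an agent steers to hold a prescribed angle between its heading and the direction of its target. Agents that pursue one another cyclically in this way can sustain circling formations, both in the plane \citep{GJK13} and in space \citep{GJK10}, but the location and size of the formation depend on the initial state. \citet{GD18a} brought these features under the designer's control in the plane by having each agent also attend to a fixed beacon, and \citet{GD18b} treated a pair of agents with one beacon in space. Subsequently, \citet{GD20} introduced a bearing-only version of the law and described circling equilibria for three arrangements of agents and beacons. Their five propositions culminate in Proposition~6.2, on two agents with common parameters and two beacons.\footnote{All numbering, and all comments on printed statements, refer to the arXiv version of \citet{GD20}. We have not compared it with the journal version.} Their proof, the only one we know of, derives twelve coupled scalar equations for the shape of the formation and carries out a separate elimination for each arrangement.

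Here we prove all five propositions without those equations. An agent on a circle has a known acceleration, which its two bearing terms must supply. For the two-beacon formations of Proposition~6.2, adding the axial components of the two balances shows that one agent is the image of the other under reflection in a plane or in a point. The first alternative is solved by the Pythagorean theorem. In the second, each agent sees its partner in the direction of a fixed point, so \emph{the partner can be replaced by a beacon} and the one-agent result applies. That result comes from a potential which Heron's formula splits into two functions of one variable. The steps are reversible, so we obtain every equilibrium at which the velocities are perpendicular to the line between the agents. Two details of Proposition~6.2 are incorrect as printed, and we prove it in the corrected form explained at the end of Section~\ref{sec:two}.

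Several ingredients come from earlier work. The equilibrium formulas, the use of the sum and difference of two distances, and the division into parallel and antiparallel headings are due to \citet{GD20}; for one beacon, \citet{GD18b} already justified that division geometrically. Circling with a common radius about a common axis is one of the relative equilibria classified by \citet{JK05}. Writing a weighted sum of bearings as the gradient of a weighted sum of distances is standard for the Fermat--Weber problem \citep{TLA15,CDG26}. Effective potentials for circular orbits are classical, as is separation in elliptic coordinates for Euler's problem of two fixed centers \citep[see][]{VVW04}. No result from these papers is assumed below.

The model and the balance equation are set out in Section~\ref{sec:model}, and Section~\ref{sec:one} solves the equation for a single agent. Section~\ref{sec:symmetry} establishes the symmetry of the two-agent formations. Section~\ref{sec:two} then determines these formations, for one beacon and two beacons at once. A short appendix locates the axis of rotation when the beacons coincide.

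\section{Modeling the Agents and Their Circling Motions}
\label{sec:model}

\subsection{Self-Steering Particles under Beacon-referenced CB Pursuit}

Let $\vk=(0,0,1)$, and place beacon~1 at $-b\vk$ and beacon~2 at $b\vk$, where $b\ge0$. Agent $i$ has position $\vr_i$, height $z_i=\vr_i\cdot\vk$ and unit velocity $\vx_i=\dot\vr_i$. It references beacon $i$ and one further target, and is never located at either of them. There are three configurations:
\begin{itemize}
\item[I.] a single agent, whose further target is beacon~2;
\item[II.] two agents, each the further target of the other, with $b=0$;
\item[III.] the same two agents with $b>0$.
\end{itemize}
Let $\vf_i$ be the unit vector from beacon $i$ to agent $i$, and $\rho_i$ their distance. Let $\ve_i$ be the unit vector from the further target to agent $i$, and $\rho$ their distance. With $\bar x_i=\vx_i\cdot\ve_i$, the closed-loop dynamics of \citet{GD20} are
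\begin{equation}
\label{eq:law}
\dot\vx_i=(1-\lambda)\mu\,(a-\bar x_i)(\ve_i-\bar x_i\vx_i)
+\lambda\mu\,(a_0-\vx_i\cdot\vf_i)\bigl(\vf_i-(\vx_i\cdot\vf_i)\vx_i\bigr).
\end{equation}
The gain $\mu>0$, the weight $\lambda\in(0,1)$ and the CB parameters $a,a_0\in[-1,1]$ are common to the agents.\footnote{Our $\rho_i$ is their $\rho_{ibi}$. In configuration~I, our $\rho$, $a$ and $a_0$ are their $\rho_{1b2}$, $a_{b2}$ and $a_{b1}$.} We abbreviate
\[
\ta=(1-\lambda)\mu a,\qquad \ta_0=\lambda\mu a_0 .
\]

The \emph{shape variables} are $\rho$, $\rho_i$, $\bar x_i$ and $\vx_i\cdot\vf_i$, together with
\[
\tilde x=\vx_1\cdot\vx_2,\qquad \hat r_i=2bz_i,\qquad \hat x_i=2b\,\vx_i\cdot\vk
\]
when there are two agents. A \emph{circling equilibrium} is an equilibrium of the shape, that is, a solution of \eqref{eq:law} along which these variables are constant. Any solution that rotates rigidly about the $z$-axis is one.

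\subsection{The Balance Equation}

\begin{lemma}
\label{lem:circle}
At a circling equilibrium, each agent travels on a horizontal circle centered on the $z$-axis (after a rotation of coordinates if $b=0$).
\end{lemma}
\begin{proof}
Let $b>0$. The height $z_i$ is constant, because $4bz_1=\rho_1^2-\rho^2$ in configuration~I and $2bz_i=\hat r_i$ in configuration~III. Since $\rho_i$ is constant, so is the distance from the axis, and this distance is positive because the agent moves. For $b=0$, see Appendix~\ref{app:axis}.
\end{proof}

For an agent on such a circle, let $R_i>0$ be the radius and $\vn_i$ the outward horizontal unit vector. Then
\begin{equation}
\label{eq:circle}
\dot\vn_i=\vx_i/R_i,\qquad \dot\vx_i=-\vn_i/R_i .
\end{equation}
The velocity is normal to the \emph{meridian plane} spanned by $\vn_i$ and $\vk$. This plane contains the agent and both beacons, so $\vx_i\cdot\vf_i=0$ and $\hat x_i=0$ at every circling equilibrium; we will not repeat these values in the propositions. If also $\bar x_i=0$, then \eqref{eq:law} is equivalent to the \emph{balance equation}
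\begin{equation}
\label{eq:balance}
\ta\,\ve_i+\ta_0\,\vf_i=-\frac{\vn_i}{R_i}.
\end{equation}

\section{Configuration I: One Agent and Two Fixed Targets}
\label{sec:one}

Suppose that $\vf_1$ and $\ve_1$ are the bearings from two fixed points $P$ and $Q=P+d\vk$ of the axis, where $d\ge0$. Let $p$ and $q$ be the distances of the agent from $P$ and $Q$. We drop the index and solve \eqref{eq:balance} in the half-plane $\{(R,z):R>0\}$.

\begin{lemma}
\label{lem:fixed}
In this setting, \eqref{eq:balance} has a solution if and only if $\ta+\ta_0<0$. The solution is unique, and is given by $q+p=S(d)$ and $q-p=T(d)$, where
\begin{equation}
\label{eq:ST}
S(d)=\frac{1+\sqrt{1+(\ta+\ta_0)^2d^2}}{-(\ta+\ta_0)},\qquad
T(d)=\frac{(\ta-\ta_0)\,d^2}{1+\sqrt{1+(\ta-\ta_0)^2d^2}} .
\end{equation}
\end{lemma}
\begin{proof}
If $d=0$, then $\ve=\vf$ and $\vf\cdot\vn>0$. So \eqref{eq:balance} says that $\vf=\vn$ and $\ta+\ta_0=-1/R$, which is the claim with $p=q=R$.

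Let $d>0$. The gradients of $R$, $q$ and $p$ are $\vn$, $\ve$ and $\vf$, so the solutions of \eqref{eq:balance} are the critical points of
\[
V=\log R+\ta\,q+\ta_0\,p .
\]
Put $\sigma=q+p$ and $\tau=q-p$. A triangle is determined by its sides, and the gradients $\ve\pm\vf$ are independent, so $(\sigma,\tau)$ are smooth coordinates on the half-plane, with range $\sigma>d$, $|\tau|<d$. The triangle formed by $P$, $Q$ and the agent has area $dR/2$, and Heron's formula reads $4d^2R^2=(\sigma^2-d^2)(d^2-\tau^2)$. Hence
\[
2V=\bigl[\log(\sigma^2-d^2)+(\ta+\ta_0)\sigma\bigr]
+\bigl[\log(d^2-\tau^2)+(\ta-\ta_0)\tau\bigr]-\log(4d^2),
\]
whose critical points are given by
\[
\frac{2\sigma}{\sigma^2-d^2}=-(\ta+\ta_0),\qquad
\frac{2\tau}{d^2-\tau^2}=\ta-\ta_0 .
\]
The first left-hand side decreases strictly from $\infty$ to $0$ on $(d,\infty)$. The second increases strictly from $-\infty$ to $\infty$ on $(-d,d)$. This proves the existence criterion and uniqueness, and the quadratic formula gives \eqref{eq:ST}.
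\end{proof}

\begin{proposition}[Galloway and Dey, Proposition 3.1]
\label{prop:one}
Configuration~I has a circling equilibrium if and only if $\ta+\ta_0<0$. In that case $\rho+\rho_1=S(2b)$ and $\rho-\rho_1=T(2b)$.
\end{proposition}
\begin{proof}
Both targets lie on the axis, so $\bar x_1=0$ on every circle of Lemma~\ref{lem:circle}. Apply Lemma~\ref{lem:fixed} with $d=2b$.
\end{proof}

\section{Symmetry of the Two-Agent Configurations}
\label{sec:symmetry}

From now on there are two agents. Thus $\ve_2=-\ve_1$, and at a circling equilibrium $\bar x_1+\bar x_2=\dot\rho=0$. In particular, if $\bar x_1=0$ then \eqref{eq:balance} holds for both agents.

\begin{lemma}
\label{lem:symmetry}
At a circling equilibrium with $\bar x_1=0$, the circles have a common radius $R$, and $\vn_2=\tilde x\,\vn_1$ with $\tilde x=\pm1$. If moreover $a_0\ne0$, then $z_2=-z_1$.
\end{lemma}
\begin{proof}
The condition $\bar x_1=0$ places agent~2 in the meridian plane of agent~1. So $\vn_2=\pm\vn_1$, with a sign that is constant by continuity. Differentiating with \eqref{eq:circle} gives $\vx_2/R_2=\pm\vx_1/R_1$. Hence $R_1=R_2$, and the sign is $\tilde x$.

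Now add the vertical components of the two equations \eqref{eq:balance}. The terms in $\ve_i$ cancel, leaving
\[
\ta_0\bigl(h(z_1+b)+h(z_2-b)\bigr)=0,\qquad\text{where } h(s)=\frac{s}{\sqrt{R^2+s^2}} .
\]
Since $h$ is odd and strictly increasing, $a_0\neq0$ forces $z_1+b=-(z_2-b)$.
\end{proof}

\section{Configurations II and III: Two Agents with One or Two Beacons}
\label{sec:two}

\subsection{Special case: $a_0=0$}

\begin{proposition}[Galloway and Dey, Propositions 5.1 and 6.1]
\label{prop:zero}
Let $a_0=0$ and $b\ge0$. The two-agent system has a circling equilibrium if and only if $a<0$. At every such equilibrium,
\[
\bar x_1=\bar x_2=0,\qquad \tilde x=-1,\qquad \rho=-2/\ta,\qquad
\hat r_1=\hat r_2,\qquad \rho_1^2-\rho_2^2=2\hat r_1 .
\]
In particular, $\rho_1=\rho_2$ when $b=0$.
\end{proposition}
\begin{proof}
At an equilibrium the beacon term of \eqref{eq:law} vanishes, and $\bar x_2=-\bar x_1$. Differentiate the constant $(\vx_1+\vx_2)\cdot(\vr_1-\vr_2)=2\rho\bar x_1$. As $(\vx_1+\vx_2)\cdot(\vx_1-\vx_2)=0$, we get
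\[
0=(\dot\vx_1+\dot\vx_2)\cdot\ve_1=-2(1-\lambda)\mu\,\bar x_1(1-\bar x_1^2).
\]
If $\bar x_1=\pm1$, then \eqref{eq:law} gives $\dot\vx_1=\mathbf 0$, contrary to \eqref{eq:circle}. So $\bar x_1=0$, Lemma~\ref{lem:symmetry} applies, and \eqref{eq:balance} becomes
\[
\ta\,\ve_1=-\vn_1/R=\vn_2/R .
\]
Thus $\vn_2=-\vn_1$ and $\ve_1$ is horizontal: the agents are at opposite ends of a diameter of one circle. It follows that $\ve_1=\vn_1$, $\ta=-1/R<0$ and $\rho=2R$. Also $\rho_1^2-\rho_2^2=(z_1+b)^2-(z_1-b)^2=2\hat r_1$. Conversely, if $a<0$, such a rotating pair with $R=-1/\ta$ satisfies \eqref{eq:balance} at any height.
\end{proof}

\subsection{General case: $a_0\ne0$}

By Lemma~\ref{lem:symmetry}, a circling equilibrium with $\bar x_1=0$ has
\[
\vr_2=M\vr_1,\qquad M=\operatorname{diag}(\tilde x,\tilde x,-1),\qquad \tilde x=\pm1 .
\]
Conversely, choose either matrix $M$, let agent~1 travel on a horizontal circle about the axis with $M\vr_1\ne\vr_1$, and set $\vr_2=M\vr_1$. The pair rotates rigidly and shares a meridian plane, so $\bar x_1=\bar x_2=0$. The isometry $M$ exchanges the agents and exchanges the beacons, so it maps $(\ve_1,\vf_1,\vn_1)$ to $(\ve_2,\vf_2,\vn_2)$. This motion is therefore a circling equilibrium exactly when \eqref{eq:balance} holds for agent~1. We solve that one equation for each $M$.

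\medskip\noindent
\textbullet\ \textbf{Agents on the same side of the axis ($\tilde x=1$).}
One agent is directly above the other, so $\ve_1=-\epsilon\vk$, where $\epsilon=\pm1$ is determined by $\rho=-2\epsilon z_1>0$. The balance equation is the right triangle
\[
\ta_0\,\vf_1=-\frac{\vn_1}{R}+\epsilon\ta\,\vk,
\qquad\text{where } \vf_1=\frac{R\,\vn_1+(z_1+b)\vk}{\rho_1}.
\]
Comparing lengths, radial components and vertical components in turn gives
\begin{equation}
\label{eq:triangle}
\ta_0^2=R^{-2}+\ta^2,\qquad \rho_1=-\ta_0R^2,\qquad z_1+b=-\epsilon\ta R^2 .
\end{equation}
The first two relations require $\ta_0<-|\ta|$. Conversely, under this inequality the first and third define $R$ and $z_1$, and the second then follows from $\rho_1^2=R^2+\ta^2R^4=\ta_0^2R^4$. Write $\Phi=-\ta R^2=\ta/(\ta^2-\ta_0^2)$, so that $z_1=\epsilon\Phi-b$. The only remaining requirement is that $\rho=2(\epsilon b-\Phi)$ be positive.

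\medskip\noindent
\textbullet\ \textbf{Agents on opposite sides of the axis ($\tilde x=-1$).}
Here $\vr_2=-\vr_1$, so $\ve_1=\vr_1/|\vr_1|$ is the bearing from the origin. This is the setting of Lemma~\ref{lem:fixed}, with $P=-b\vk$, $Q=\mathbf 0$, $d=b$, $p=\rho_1$ and $q=\rho/2$. A solution exists exactly when $\ta+\ta_0<0$, and it has $\rho/2+\rho_1=S(b)$ and $\rho/2-\rho_1=T(b)$. Their product is
\[
S(b)T(b)=q^2-p^2=z_1^2-(z_1+b)^2=-\hat r_1-b^2 .
\]

Collecting the two cases gives the main result.

\begin{proposition}[Galloway and Dey, Propositions 5.2 and 6.2, corrected and with a converse]
\label{prop:main}
Let $a_0\ne0$ and $b\ge0$. The circling equilibria of the two-agent system with $\bar x_1=0$ are exactly the following. In each of them $\bar x_2=0$, and the agents travel on circles of equal radius about a common axis through the beacons.
\begin{itemize}
\item[(i)] If $\ta_0<-|\ta|$, put $\Phi=\ta/(\ta^2-\ta_0^2)$. For each $\epsilon\in\{1,-1\}$ with $\epsilon b>\Phi$, there is an equilibrium with
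\[
\tilde x=1,\qquad \hat r_1=-\hat r_2=2b(\epsilon\Phi-b),\qquad
\rho=2(\epsilon b-\Phi),\qquad \rho_1=\rho_2=\frac{\ta_0}{\ta^2-\ta_0^2}.
\]
\item[(ii)] If $\ta+\ta_0<0$, put $\rho_+=S(b)$ and $\rho_-=T(b)$ as in \eqref{eq:ST}. There is an equilibrium with
\[
\tilde x=-1,\qquad \hat r_1=-\hat r_2=-\rho_+\rho_--b^2,\qquad
\rho=\rho_++\rho_-,\qquad \rho_1=\rho_2=\frac{\rho_+-\rho_-}{2}.
\]
\end{itemize}
\end{proposition}
\begin{proof}
The two cases above are exhaustive by Lemma~\ref{lem:symmetry}. The first gives (i) and the second gives (ii).
\end{proof}

\noindent\textbf{Remark:} The cases listed by \citet{GD20} are recovered as follows. The inequality $\ta_0<-|\ta|$ is their condition $a_0<0$, $(1-\lambda)^2a^2-\lambda^2a_0^2<0$, and our $\Phi$ equals theirs. Parts (a) and (b) of their Proposition~6.2 are (i) with $a<0$ and $a>0$ respectively; the case $a=0$ of (i) is not in their list. Parts (c) and (d) are (ii) with $\ta=\ta_0$ and $\ta\ne\ta_0$. Setting $b=0$ gives their Proposition~5.2. Its part (a) is (ii), with $\rho=2\rho_1=-2/(\ta+\ta_0)$. Its part (b) is (i), where the condition $\Phi<0$ means $a>0$.

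\medskip
\noindent\textbf{Remark:} Two corrections to their Proposition~6.2 are necessary. First, part (b), read with the ``$<0$'' that is missing from its hypothesis, asserts both signs of $\epsilon$ for every $b$. The sign $\epsilon=-1$ also needs $b<-\Phi$. For example, $\mu=2$, $\lambda=1/2$, $a=3/5$, $a_0=-1$ and $b=1$ give $\Phi=-15/16$, and the printed distance would be $\rho=-1/8$. Second, part (d) prints $\rho_-=-T(b)$, which for $b>0$ is excluded by Proposition~\ref{prop:main}. The calculation preceding their statement has the correct sign.

\section{Conclusion}

The existence results of \citet{GD20}, with these two corrections, all follow from the balance equation \eqref{eq:balance}. For $a_0\neq0$, symmetry reduces the two-agent formations to a right triangle or to a single agent circling two fixed points. This also explains why the same radicals occur in configurations I and III: they are $S$ and $T$ at the spacings $2b$ and $b$.

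Two questions raised by Galloway and Dey are not addressed here. One is the stability of the equilibria. The other is the description of equilibria with $a_0\ne0$ and $\bar x_1\ne0$, which their simulations suggest but their propositions do not cover.

\appendix
\section{Supplemental Calculation: Proof of Lemma~\ref{lem:circle} for $b=0$}
\label{app:axis}

This calculation is used only for the necessity statements with $b=0$. At a circling equilibrium $\vx_1\cdot\vf_1=\dot\rho_1=0$, so $\vf_1$, $\vx_1$ and $\vg=\vf_1\times\vx_1$ form an orthonormal frame. The unit vector $\ve_1$ has constant components in this frame. Indeed, $\ve_1\cdot\vf_1$ is fixed by the distances through the law of cosines, $\ve_1\cdot\vx_1=\bar x_1$ is a shape variable, and $\ve_1\cdot\vg$ is then continuous with constant square. By \eqref{eq:law}, $\kappa=\dot\vx_1\cdot\vg$ is constant. From $\vr_1=\rho_1\vf_1$ and orthonormality,
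\[
\dot\vf_1=\vx_1/\rho_1,\qquad
\dot\vx_1=-\vf_1/\rho_1+\kappa\vg,\qquad
\dot\vg=-\kappa\vx_1 .
\]
These equations say that the frame rotates with angular velocity $\boldsymbol\omega=\kappa\vf_1+\vg/\rho_1\ne\mathbf 0$, and they give $\dot{\boldsymbol\omega}=\mathbf 0$. The position $\vr_1$ is fixed in the frame, and so is $\vr_2=\vr_1-\rho\ve_1$ if there is a second agent. Every agent therefore rotates about the line $\mathbb R\boldsymbol\omega$ through the beacon, which we take as the $z$-axis. \qed

\end{document}
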